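\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{condition}[lemma]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dW}{\mathrm d_{\mathrm W}}
\newcommand{\dC}{\mathrm d_{\mathrm C}}
\newcommand{\cN}{\mathcal N}
\newcommand{\tw}{\tilde w}

\title{Graph-based two-sample tests with repeated observations:\\ the exact order of the normal approximation error over all alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
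\maketitle

\begin{abstract}
Zhang and Chen proved that their graph-based statistics for data with repeated observations are asymptotically normal under the permutation null distribution. Their conditions fail for every fixed distribution with an atom, and their theorems do not cover alternatives. We approximate the law of the same statistics, given the pooled sample, under an arbitrary pair of distributions. For every graph, all multiplicities and all sample sizes, the worst Wasserstein error over the alternatives equals, up to absolute constants, the largest change that exchanging two sample labels can cause. For the weighted statistic based on averaging, with bounded degrees and comparable sample sizes, the error has exact order $K^{-1/2}$, where $K$ is the number of distinct values, however often these values are repeated. A Berry--Esseen bound over convex sets gives analytic approximations to $p$-values and to power.
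\end{abstract}

\section{Introduction}

Graph-based tests compare two samples through a similarity graph on the pooled observations. They need only a dissimilarity, so they suit high-dimensional and non-Euclidean data. The edge-count test of Friedman and Rafsky \cite{FR} has been refined into the generalized, weighted and max-type tests \cite{CF,CCS,CC}. Repeated observations leave the graph ambiguous. Chen and Zhang \cite{CZ} resolved this for the original test in two ways, by averaging over the admissible graphs and by taking their union. Zhang and Chen \cite{ZC} carried both devices over to the three newer tests, each of which is a function of a pair $Z=(Z_w,Z_d)^T$. Their main results, Theorems 5.5 and 5.12 of the arXiv version, give conditions under which $Z$ converges to $\cN_2(0,I_2)$ under the permutation null distribution.

The null theory has since advanced for simple graphs. Zhu and Chen \cite{Zhu} allowed dense graphs, and Athreya et al.\ \cite{Ath} characterized normality of the edge count when the labels are independent and identically distributed. Under alternatives, Bhattacharya \cite{B19} obtained Pitman efficiencies. The work closest to ours is \cite{B20}, which proves central limit theorems under general alternatives, both conditional on the pooled sample and unconditional, for Poissonized samples and stabilizing graphs. Nearest neighbor graphs are treated further in \cite{HS,Kan}, and Chen \cite{C26} proves joint normality of the two within-sample counts for Gaussian samples of growing dimension. These results under alternatives assume Lebesgue densities, so they exclude repeated observations.

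To see what is missing, suppose that the two samples come from geometric distributions. Among $N$ observations there are about $\log N$ distinct values, and the most frequent one occurs a positive fraction of the time. The conditions of \cite{ZC} force every multiplicity to be $o(\sqrt N)$. They therefore say nothing about the level of the tests in this example, and no result above describes the distribution that determines their power.

In this paper, we replace the permutation null by the conditional law of the labels under any pair of distributions, with the sample sizes fixed. Let $\ell$ be the largest change in a coordinate of $Z$ caused by exchanging the labels of two observations. We obtain the following results.
\begin{enumerate}
\item[(1)] Under every alternative, $Z$ is within Wasserstein distance $C\ell$ of an explicit normal law. For every data set and graph, some alternative puts $Z$ at distance at least $\ell/220$ from all normal laws. Thus $\ell\to0$ is necessary and sufficient for uniform asymptotic normality (Theorem \ref{th:main}). The conditions of either theorem of \cite{ZC} imply $\ell\to0$ when the sample sizes are comparable.
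\item[(2)] For the weighted statistic based on averaging, with bounded degrees and comparable sample sizes, the worst error has exact order $K^{-1/2}$ for all multiplicities (Corollary \ref{co:K}). For the union statistics, the criterion becomes a condition on degrees (Corollary \ref{co:u}).
\item[(3)] Under each alternative, a Berry--Esseen bound holds over convex sets (Theorem \ref{th:convex}). It yields approximations to the level and power of all three tests, with error bounds.
\end{enumerate}

Section \ref{sec:not} sets up the statistics and the law of the labels. Section \ref{sec:asym} states the main results and specializes them to averaging and to taking union. Section \ref{sec:power} deals with $p$-values and power. The longer proofs, with references for the techniques they borrow, are in the appendices.

\section{Notations and preliminary setups}\label{sec:not}

\subsection{Basic notations}

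The two samples consist of $n_1\ge2$ and $n_2\ge2$ independent draws from distributions $P_1$ and $P_2$ on a complete separable metric space. Put $N=n_1+n_2$, $p=n_1/N$ and $q=1-p$. List the pooled observations in uniformly random order as $O_1,\dots,O_N$. Let $x_i=1$ if $O_i$ belongs to sample 1 and $x_i=0$ otherwise, so that $x$ lies in $\Omega=\{x\in\{0,1\}^N:\sum_ix_i=n_1\}$.

The distinct values $u=1,\dots,K$ have multiplicities $m_u$. Let $C_0$ be any simple graph on these values, built without the labels, with degrees $d_u$ and largest degree $d_{\max}$. We write $u\sim u'$ for adjacency in $C_0$. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. For a random vector $Y$ and a law $\gamma$,
\[
\dW(Y,\gamma)=\sup_{h\ 1\text{-Lipschitz}}\Big|\E h(Y)-\int h\,d\gamma\Big|,\qquad
\dC(Y,\gamma)=\sup_{A\text{ convex}}|\PP(Y\in A)-\gamma(A)|.
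\]

\subsection{The extended statistics as weighted sums}

For observations $i\ne j$ with values $u,u'$, define the weights for averaging and for union by
\[
w_{ij,(a)}=\begin{cases}2/m_u,&u=u',\\ 1/(m_um_{u'}),&u\sim u',\end{cases}
\qquad
w_{ij,(u)}=\begin{cases}1,&u=u',\\ 1,&u\sim u'.\end{cases}
\]
All other weights, including $w_{ii}$, are zero. We drop the subscripts $(a)$ and $(u)$ from statements that hold for both versions. By \cite[Lemma 2.1]{ZC}, the within-sample counts are
\[
R_1=\sum_{i<j}w_{ij}x_ix_j,\qquad R_2=\sum_{i<j}w_{ij}(1-x_i)(1-x_j).
\]
Let $R_w=(1-\hat p)R_1+\hat pR_2$ with $\hat p=(n_1-1)/(N-2)$, and let $R_d=R_1-R_2$. Their standardizations under the permutation null are $Z_w$ and $Z_d$. The standard deviations $\sigma_w$ and $\sigma_d$ are assumed positive whenever the corresponding statistic is used. The three tests reject for large values of $Z_w$, $S=Z_w^2+Z_d^2$ and $M(\kappa)=\max(\kappa Z_w,|Z_d|)$, where $\kappa>0$.

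Let $\lambda$ be the largest eigenvalue of $W=(w_{ij})$, and put
\[
D_i=\sum_jw_{ij},\quad T=\sum_{i<j}w_{ij},\quad H=\sum_{i<j}w_{ij}^2,\quad \bar D=\frac{2T}N,\quad V=\sum_i(D_i-\bar D)^2.
\]
Write $D_{\max}$ and $D_{\min}$ for the largest and smallest $D_i$. Let $\widetilde W$ have zero diagonal and, for $i\ne j$, entries
\[
\tw_{ij}=w_{ij}-\frac{D_i+D_j}{N-2}+\frac{2T}{(N-1)(N-2)}.
\]
This is the $\mathcal U$-centering of \cite{SR}. Every row of $\widetilde W$ sums to zero.

\begin{lemma}\label{le:rep}
On $\Omega$, we have $Z_w=\sigma_w^{-1}\sum_{i<j}\tw_{ij}x_ix_j$ and $Z_d=\sigma_d^{-1}\sum_i(D_i-\bar D)x_i$. Here
\[
\sigma_w^2=c_N\sum_{i<j}\tw_{ij}^2,\qquad \sigma_d^2=\frac{NpqV}{N-1},\qquad c_N=\frac{n_1n_2(n_1-1)(n_2-1)}{N(N-1)(N-2)(N-3)}.
\]
Moreover, $\lambda\le D_{\max}$, $\|(|\tw_{ij}|)\|\le8\lambda$, and
\begin{equation}\label{eq:basic}
p^2q^2/4\le c_N\le11p^2q^2,\qquad H-2\lambda^2\le\sum_{i<j}\tw_{ij}^2\le H.
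\end{equation}
\end{lemma}

\begin{proof}
We have $R_d=\sum_iD_ix_i-T$ and $R_w=R_1-\hat p\sum_iD_ix_i+\hat pT$. Since $\sum_{i<j}(D_i+D_j)x_ix_j=(n_1-1)\sum_iD_ix_i$, the statistic $R_w$ differs by a constant from $\sum_{i<j}\tw_{ij}x_ix_j$, whose null mean is zero. The zero row sums give
\[
\sum_{i<j}\tw_{ij}^2=\sum_{i<j}\tw_{ij}w_{ij}=H-\frac{\sum_iD_i^2}{N-2}+\frac{2T^2}{(N-1)(N-2)}=H-\frac V{N-2}-\frac{2T^2}{N(N-1)},
\]
so the variances are those of \cite[Lemmas 3.2 and 3.3]{ZC}. The inequalities follow from $w_{ij}\ge0$, $\sum_iD_i^2\le N\lambda^2$, $2T\le N\lambda$ and $n_1,n_2\ge2$.
\end{proof}

\subsection{Sample labels under an alternative}

Let $\Pi$ be the set of vectors $\pi\in[0,1]^N$ that have sum $n_1$ and are constant on observations with the same value. Let $\PP_\pi$ be the law of independent Bernoulli$(\pi_i)$ labels conditioned on $\Omega$. This is the rejective design of H\'ajek \cite{Haj}. The choice $\pi_i\equiv p$ gives the permutation null.

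\begin{lemma}\label{le:law}
For any $P_1,P_2$, the law of $x$ given the pooled sample is $\PP_\pi$ for some $\pi\in\Pi$. Conversely, every $\pi\in\Pi$ arises from a pair $P_1,P_2$ under which the given pooled sample has positive probability.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be densities with respect to $P_1+P_2$. The conditional probability of $x\in\Omega$ is proportional to $\prod_if_1(O_i)^{x_i}f_2(O_i)^{1-x_i}$. It is therefore unchanged when $f_1$ is multiplied by $t>0$. Put
\begin{equation}\label{eq:pi}
\pi_i=\frac{tf_1(O_i)}{tf_1(O_i)+f_2(O_i)}.
\end{equation}
As $t$ increases, $\sum_i\pi_i$ moves continuously from $\#\{i:f_2(O_i)=0\}\le n_1$ to $\#\{i:f_1(O_i)>0\}\ge n_1$. Choose $t$ so that the sum is $n_1$. If this requires a limit $t\to0$ or $t\to\infty$, the labels are deterministic and equal the limiting $\pi$. For the converse, let $P_1$ put mass $\pi_i/n_1$ and $P_2$ put mass $(1-\pi_i)/n_2$ at each $O_i$, adding the masses of repeated observations.
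\end{proof}

From now on, the pooled sample is fixed. For $\pi\in\Pi$, put $\xi_i=x_i-\pi_i$, $v_i=\pi_i(1-\pi_i)$ and $B=\sum_iv_i$. Define
\[
a_i^0=\begin{pmatrix}(\widetilde W\pi)_i/\sigma_w\\ D_i/\sigma_d\end{pmatrix},\qquad
a_i=a_i^0-\frac1B\sum_jv_ja_j^0,\qquad
b_{ij}=\begin{pmatrix}\tw_{ij}/\sigma_w\\0\end{pmatrix},
\]
and
\begin{equation}\label{eq:muS}
\mu=\begin{pmatrix}\sigma_w^{-1}\sum_{i<j}\tw_{ij}\pi_i\pi_j\\ \sigma_d^{-1}\sum_i(D_i-\bar D)\pi_i\end{pmatrix},\qquad
\Sigma=\sum_iv_ia_ia_i^T+\sum_{i<j}v_iv_jb_{ij}b_{ij}^T.
\end{equation}
If $B=0$, the labels are deterministic and we set $a_i=0$. Since $\sum_i\xi_i=0$ on $\Omega$, we have $\PP_\pi$-almost surely
\begin{equation}\label{eq:exp}
Z=\mu+\sum_ia_i\xi_i+\sum_{i<j}b_{ij}\xi_i\xi_j.
\end{equation}
Under the null, $\mu=0$ and $\Sigma$ is diagonal with entries $p^2q^2/c_N$ and $(N-1)/N$. Both entries tend to one as $n_1,n_2\to\infty$.

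\section{Asymptotics}\label{sec:asym}

\subsection{Normal approximation under all alternatives}

Let $\ell_w$ and $\ell_d$ be the largest values of $|Z_w(x)-Z_w(x')|$ and $|Z_d(x)-Z_d(x')|$ over $x,x'\in\Omega$ that differ in two coordinates. Put $\ell=\max(\ell_w,\ell_d)$. These numbers are determined by the multiplicities, the graph and the sample sizes.

\begin{theorem}\label{th:main}
For both averaging and union, every graph $C_0$, all multiplicities and all $n_1,n_2\ge2$,
\[
\frac{\ell}{220}\ \le\ \sup_{\pi\in\Pi}\ \inf_\gamma\ \dW(Z,\gamma)\ \le\ \sup_{\pi\in\Pi}\ \dW\big(Z,\cN_2(\mu,\Sigma)\big)\ \le\ C\ell .
\]
Here $Z$ is distributed under $\PP_\pi$, and $\gamma$ ranges over all normal laws, including degenerate ones. The same inequalities hold for $Z_w$ alone with $\ell_w$, and for $Z_d$ alone with $\ell_d$.
\end{theorem}

Thus, along any sequence of data sets and graphs, the normal approximation is valid uniformly over the alternatives if and only if $\ell\to0$. Theorem \ref{th:main} does not require $\Sigma$ to be invertible. When it is, we can also bound the error in the probability of any convex acceptance region.

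\begin{theorem}\label{th:convex}
Let $\pi\in\Pi$, $e_1=(1,0)^T$ and $\ell_*=\min(\ell_w,\lambda/\sigma_w)$. If $\Sigma$ is invertible, then under $\PP_\pi$,
\[
\dC\big(Z,\cN_2(\mu,\Sigma)\big)\le C\Big(\max_i|\Sigma^{-1/2}a_i|+\ell_*|\Sigma^{-1/2}e_1|\Big)\le C\ell\,\|\Sigma^{-1/2}\|.
\]
If $\Sigma_{11}>0$, then
\[
\dC\big(Z_w,\cN(\mu_1,\Sigma_{11})\big)\le C\,\frac{\max_i|a_{i1}|+\ell_*}{\sqrt{\Sigma_{11}}}\le \frac{C\ell_w}{\sqrt{\Sigma_{11}}}.
\]
\end{theorem}

To apply the theorems we need $\ell$. Clearly $\ell_d=(D_{\max}-D_{\min})/\sigma_d$, and the next lemma estimates $\ell_w$.

\begin{lemma}\label{le:ell}
Let $k_i=\#\{j:w_{ij}>0\}$. Then
\[
\ell_w\ge\frac1{27\sqrt H}\max_i\Big(D_i-\frac{2k_iD_{\max}}{N-2}\Big).
\]
If $H\ge4D_{\max}^2$, then $\sigma_w>0$ and $\ell_w\le3D_{\max}/(pq\sqrt H)$.
\end{lemma}

These three results are proved in Appendix \ref{app:B}. In the rest of this section, limits are taken with $p$ bounded away from $0$ and $1$.

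\subsection{Statistics based on averaging}

For averaging, an observation with value $u$ has $D_i=2+(d_u-2)/m_u\le d_{\max}+2$, and
\[
H=2\sum_u\Big(1-\frac1{m_u}\Big)+\sum_{(u,u')\in C_0}\frac1{m_um_{u'}},\qquad
V=\sum_u\frac{(d_u-2)^2}{m_u}-\frac{4(|C_0|-K)^2}N.
\]

\begin{condition}\label{c:a}
$(d_{\max}+2)^2=o(H)$ and $(d_{\max}+2)^2=o(V)$.
\end{condition}

\begin{remark}
Conditions 5.1--5.3 of \cite{ZC}, where $O(N)$ means exact order $N$, imply Condition \ref{c:a}. Conditions 5.1 and 5.3 make $H$ and $V$ at least of order $N$. The second sum in Condition 5.2 is $o(N^{3/2})$ and is at least $d_{\max}^3$, so $d_{\max}=o(\sqrt N)$.
\end{remark}

Lemma \ref{le:ell} and Theorem \ref{th:main} give the following.

\begin{corollary}\label{co:a}
Under Condition \ref{c:a}, $\sup_{\pi\in\Pi}\dW\big(Z_{(a)},\cN_2(\mu,\Sigma)\big)\to0$.
\end{corollary}

The case $\pi_i\equiv p$ contains Theorem 5.5 of \cite{ZC}. For the weighted statistic, the multiplicities disappear altogether.

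\begin{corollary}\label{co:K}
Suppose that $C_0$ has no isolated node and $K\ge4(d_{\max}+1)^3$. Then, for all multiplicities,
\[
\frac c{\sqrt{d_{\max}K}}\le\sup_{\pi\in\Pi}\inf_\gamma\dW(Z_{w,(a)},\gamma)\le\sup_{\pi\in\Pi}\dW\big(Z_{w,(a)},\cN(\mu_1,\Sigma_{11})\big)\le\frac{Cd_{\max}^{3/2}}{pq\sqrt K}.
\]
\end{corollary}

\begin{proof}
Write $d=d_{\max}\ge1$, so that $1\le D_i\le d+1$. Let $K_2$ count the repeated values, and let $E_1$ count the edges between values seen once. Then $H\ge K_2+E_1$. A value seen once either has a repeated neighbor or lies on one of these $E_1$ edges. Hence $K\le(d+1)K_2+2E_1\le(d+1)H$, and in particular $H\ge4D_{\max}^2$. Lemma \ref{le:ell} gives $\ell_w\le3(d+1)^{3/2}/(pq\sqrt K)$.

For the other direction, $H\le2K+|C_0|\le2(d+1)K$. Since $\sum_u(m_u+\sum_{u'\sim u}m_{u'})\le(d+1)N$, some observation has $k_i\le(d+1)N/K$. For this observation,
\[
D_i-\frac{2k_iD_{\max}}{N-2}\ge1-\frac{4(d+1)^2}K\ge\frac12.
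\]
So $\ell_w\ge c/\sqrt{dK}$, and Theorem \ref{th:main} applies.
\end{proof}

\begin{remark}\label{re:atom}
Fix $P_1$ and $P_2$. If either has an atom, then almost surely the largest multiplicity is of order $N$. Conditions 5.2 and 5.10 of \cite{ZC} then fail, because each forces $\max_um_u^3=o(N^{3/2})$. In contrast, $K\to\infty$ almost surely unless both distributions have finite support. Corollary \ref{co:K} therefore covers all other pairs, whether discrete, continuous or mixed, for any construction of $C_0$ with bounded degrees and no isolated node. An example is a Euclidean minimum spanning tree in fixed dimension.

The pair $Z_{(a)}$ is covered as well if the distributions are discrete, the degrees are bounded and at least $3$, and the number $K_1$ of values seen once diverges. Indeed, $K=o(N)$ almost surely, so $\bar D\to2$ and eventually $V\ge K_1/4$.
\end{remark}

\subsection{Statistics based on taking union}

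For union, $W$ is the adjacency matrix of the union graph $\bar G$. Hence $H=|\bar G|$, and an observation with value $u$ has $D_i=k_i=m_u-1+\sum_{u'\sim u}m_{u'}$.

\begin{condition}\label{c:u}
$D_{\max}^2=o(|\bar G|)$ and $(D_{\max}-D_{\min})^2=o(V)$.
\end{condition}

\begin{remark}
Conditions 5.8--5.10 of \cite{ZC} imply Condition \ref{c:u}. The first two make $|\bar G|$ and $V$ of order $N$. For each $u$, the two sums in Condition 5.10 are at least $m_u^3$ and $(\sum_{u'\sim u}m_{u'})^3$, respectively. Thus $D_{\max}=o(\sqrt N)$.
\end{remark}

\begin{corollary}\label{co:u}
Under Condition \ref{c:u}, $\sup_{\pi\in\Pi}\dW\big(Z_{(u)},\cN_2(\mu,\Sigma)\big)\to0$. Conversely, if $D_{\max}\le(N-2)/4$ and $\sup_{\pi\in\Pi}\inf_\gamma\dW(Z_{(u)},\gamma)\to0$, then Condition \ref{c:u} holds.
\end{corollary}

\begin{proof}
The second half of the condition is equivalent to $\ell_d\to0$. By Lemma \ref{le:ell}, the first half implies $\ell_w\to0$. When $D_{\max}\le(N-2)/4$, the same lemma gives $\ell_w\ge D_{\max}/(54\sqrt{|\bar G|})$. Now use Theorem \ref{th:main}.
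\end{proof}

The case $\pi_i\equiv p$ contains Theorem 5.12 of \cite{ZC}. A value that occurs a positive fraction of the time always violates Condition \ref{c:u}, whereas Corollary \ref{co:K} is unaffected by it.

\section{Analytic $p$-value and power approximations}\label{sec:power}

We first consider the null and the alternatives near it, where $\Sigma$ may be replaced by $I_2$.

\begin{corollary}\label{co:local}
Let $\beta_i=\pi_i-p$ and $\varepsilon=(1+|\beta|)\lambda/\sigma_w+\max_i|\beta_i|/(pq)$. Under $\PP_\pi$,
\[
\dC\big(Z_w,\cN(\mu_1,1)\big)\le C\varepsilon,\qquad \dC\big(Z,\cN_2(\mu,I_2)\big)\le C(\varepsilon+\ell_d).
\]
Up to the second error, $S$ is noncentral $\chi_2^2$ with parameter $|\mu|^2$, and $M(\kappa)$ has distribution function $\Phi(t/\kappa-\mu_1)\{\Phi(t-\mu_2)-\Phi(-t-\mu_2)\}$ for $t\ge0$.
\end{corollary}

\begin{proof}
We may assume that $\varepsilon$ is small. Then $v_i=pq\{1+O(\varepsilon)\}$. By \eqref{eq:basic} and $2H\le N\lambda^2$, we have $1/(Npq)\le C\lambda^2/\sigma_w^2$, so $p^2q^2/c_N=1+O(\varepsilon)$. Also $|\widetilde W\pi|=|\widetilde W\beta|\le8\lambda|\beta|$, which gives $\max_i|a_{i1}|\le C\varepsilon$ and $\sum_iv_ia_{i1}^2\le C\varepsilon^2$. Finally,
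\begin{equation}\label{eq:S22}
\Sigma_{22}=\sigma_d^{-2}\min_t\sum_iv_i(D_i-t)^2,\qquad \max_i|a_{i2}|\le\ell_d.
\end{equation}
Hence $\Sigma=I_2+O(\varepsilon)$, and $\cN_2(\mu,\Sigma)$ is within total variation distance $C\varepsilon$ of $\cN_2(\mu,I_2)$. Apply Theorem \ref{th:convex}.
\end{proof}

\begin{remark}
With $\beta=0$, the analytic $p$-values of \cite{ZC} differ from the permutation $p$-values by at most $C(\lambda/\sigma_w+\ell_d)$. For simple graphs, this recovers Theorem 1 of \cite{Zhu} without two of its five requirements. Its Condition C.1 gives $\lambda^4\le\tr W^4=o(H^2)$, and the first part of its Condition C.2 gives $\ell_d\to0$. The other two parts of C.2 are not needed.
\end{remark}

The next result covers alternatives that need not be close to the null.

\begin{corollary}\label{co:power}
Suppose that $\Lambda^{-1}\le dP_1/dP_2\le\Lambda$. Let $\mathcal R\subset\mathbb R^2$ be the rejection region of any of the three tests, with critical value $t>0$. Then
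\[
|\PP_\pi(Z\in\mathcal R)-\cN_2(\mu,\Sigma)(\mathcal R)|\le C'\ell^{1/3},
\]
where $C'$ depends only on $\Lambda$, $t$ and $\kappa$. For the weighted test, the error is at most $C\Lambda^2\ell_w$.
\end{corollary}

\begin{proof}
By \eqref{eq:pi}, the odds $\pi_i/(1-\pi_i)$ are within a factor $\Lambda^2$ of each other, and hence of $p/q$. So $v_i\ge pq/\Lambda^2$. By \eqref{eq:basic} and \eqref{eq:S22}, $\Sigma_{11}\ge\Lambda^{-4}/11$ and $\Sigma_{22}\ge\Lambda^{-2}/2$. The last claim now follows from Theorem \ref{th:convex}.

For $0<\epsilon\le1$, Theorem \ref{th:main} bounds the error by $C\ell/\epsilon$ plus the normal measure of the $\epsilon$-neighborhood of $\partial\mathcal R$. For $Z_w$ and $M(\kappa)$, this neighborhood lies in at most three coordinate strips of width $2\epsilon$. For $S$, it meets every line in a set of length at most $C'\sqrt\epsilon$, and we condition on the smaller principal component. In each case the measure is at most $C'\sqrt\epsilon$. Take $\epsilon=\min(1,\ell^{2/3})$.
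\end{proof}

Taking expectations over the pooled sample gives the corresponding bounds for the unconditional power.

\begin{remark}
The rate in Theorem \ref{th:convex} is attained under ordinary alternatives. Suppose that the degrees, the multiplicities, $\Lambda$ and $1/(pq)$ are bounded, that $C_0$ has no isolated node, and that $V$ is of order $N$. Then $\ell=O(N^{-1/2})$ and $\Sigma$ is bounded. The quadratic term in \eqref{eq:muS} keeps $\det\Sigma$ away from zero, so the bound is $O(N^{-1/2})$. On the other hand, $R_d$ lies in a fixed lattice and has variance $O(N)$ by Lemma \ref{le:transfer}. It therefore has an atom of mass at least of order $N^{-1/2}$, and $\dC$ has exact order $N^{-1/2}$.
\end{remark}

\begin{remark}
Corollary \ref{co:local} allows the two versions of the weighted test to be compared. Let $C_0$ be $k$-regular and $m_u\equiv m$, with $k,p$ fixed and $K,m\to\infty$. Write $\beta_u$ for the common $\beta_i$ at value $u$, and suppose that
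\[
\max_u|\beta_u|\to0,\qquad \frac{|\beta|^2}{pq\sqrt{2K}}\to\theta\in(0,\infty),\qquad \frac{2\sum_{(u,u')\in C_0}\beta_u\beta_{u'}}{k\sum_u\beta_u^2}\to\varrho .
\]
Then $\varepsilon=O(K^{-1/4})+o(1)$ and $\sigma_w\mu_1=\sum_{i<j}w_{ij}\beta_i\beta_j+O(D_{\max}|\beta|^2/N)$. Substituting the weights gives
\[
\mu_{1,(a)}\to\theta,\qquad \mu_{1,(u)}\to\theta\,\frac{1+k\varrho}{\sqrt{1+k}}.
\]
Union thus has the larger limiting conditional power exactly when $\varrho>1/(1+\sqrt{1+k})$, that is, when the signal is sufficiently smooth along $C_0$.
\end{remark}

\section{Conclusion}

One number, the largest effect of exchanging two labels, determines the worst-case accuracy of the normal approximation to the extended edge-count statistics. The null limit theorems of \cite{ZC} thereby extend to all alternatives, under weaker conditions and with a sharp rate. The weighted statistic based on averaging tolerates arbitrary multiplicities.

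Like the permutation null, our approximations are conditional on the pooled sample. The fluctuations of $\mu$ and $\Sigma$ across pooled samples depend on the geometry of $C_0$ and are not studied here. The necessity of $\ell\to0$ concerns uniformity over all alternatives, and the alternative that attains the lower bound makes most labels deterministic. For one given alternative, Theorem \ref{th:convex} can give normality even when $\ell$ does not vanish.

\appendix

\section{Quadratic statistics under the rejective design}\label{app:A}

\begin{proposition}\label{pr:gen}
Let $\pi\in[0,1]^N$ have sum $n_1$, and let $\nu\in\{1,2\}$. Let $a_i$ and $b_{ij}=b_{ji}$ be any vectors in $\mathbb R^\nu$ with $b_{ii}=0$ and $\sum_iv_ia_i=0$. Define $\Sigma$ by \eqref{eq:muS}, and put
\[
F=\sum_ia_i\xi_i+\sum_{i<j}b_{ij}\xi_i\xi_j,\qquad M=\big(\sqrt{v_iv_j}\,|b_{ij}|\big)_{i,j}.
\]
Let $\delta>0$ be at least as large as each of
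\begin{equation}\label{eq:delta}
\max_i|a_i|,\qquad\max_{i,j}|b_{ij}|,\qquad\max_i\Big(\sum_jv_j|b_{ij}|^2\Big)^{1/2},\qquad\|M\|.
\end{equation}
Then the following hold under $\PP_\pi$.
\begin{enumerate}
\item[(i)] $\dW(F,\cN_\nu(0,\Sigma))\le C\delta$.
\item[(ii)] If $\Sigma=I_\nu$, then $\dC(F,\cN_\nu(0,I_\nu))\le C\delta$.
\end{enumerate}
\end{proposition}

The role of the spectral norm goes back to de Jong \cite{dJ}. The proof uses Stein's exchangeable pairs \cite{St}, with an auxiliary antisymmetric increment as in Stein couplings \cite{CR}. As in \cite{FK}, exchangeability cancels the third-order term. The recursion for convex sets follows G\"otze \cite{Go} and Schulte and Yukich \cite{SY}.

We write $\E$ for expectation under $\PP_\pi$. A star, as in $\PP^*$ and $\E^*$, refers to independent Bernoulli$(\pi_i)$ labels without conditioning. Note that $\E^*|F|^2=\tr\Sigma$.

\subsection{Two moment bounds}

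\begin{lemma}\label{le:transfer}
Every polynomial $f(x)$ of degree at most $7$ satisfies $\E f^2\le C\E^*f^2$.
\end{lemma}

\begin{proof}
If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \cite{JS}. By Chebyshev's inequality, it follows that $\PP^*(\Omega)\ge c(1+B)^{-1/2}$. For an index set $A$, put $B_A=\sum_{i\in A}v_i$. Fourier inversion and $|\E^*e^{\sqrt{-1}\,tx_i}|\le e^{-v_i(1-\cos t)}$ give
\[
\max_s\PP^*\Big(\sum_{i\in A}x_i=s\Big)\le C(1+B_A)^{-1/2}.
\]
Distribute the indices among eight blocks, always adding the next index to a block with the smallest current $B_A$. Each block then has $B_A\ge B/8-1/4$. By the two estimates, the labels outside any one block have a law under $\PP_\pi$ whose density with respect to $\PP^*$ is at most $C$.

Write $f$ as a multilinear polynomial in $\xi$. Every monomial misses some block, and we assign it to the first block that it misses. This gives $f=f_1+\dots+f_8$, where $f_s$ does not involve block $s$ and the $f_s$ are orthogonal under $\PP^*$. Hence $\E f^2\le8\sum_s\E f_s^2\le C\sum_s\E^*f_s^2=C\E^*f^2$.
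\end{proof}

Applied to $x_i(1-x_j)$, which equals its own square, the lemma gives
\begin{equation}\label{eq:pair}
\E\,\xi_i^+\xi_j^-\le Cv_iv_j,\qquad\text{where }\xi_i^+=x_i(1-\pi_i),\quad\xi_j^-=(1-x_j)\pi_j.
\end{equation}
Note that $|\xi_i|=\xi_i^++\xi_i^-$ is affine in $x_i$ and that $\E^*|\xi_i|=2v_i$. Put $g_i=\sum_jb_{ij}\xi_j$ and $\eta_i=(a_i,g_i)\in\mathbb R^{2\nu}$. These do not depend on $x_i$.

\begin{lemma}\label{le:var}
Suppose that $\tr\Sigma\le2$. Let $\phi$ be a homogeneous polynomial on $\mathbb R^{2\nu}$ of degree $k\in\{2,4,6\}$, and let $Y=\sum_i|\xi_i|\phi(\eta_i)$. Then, with constants depending only on $\phi$,
\[
|\E^*Y|\le C\delta^{k-2},\qquad \E(Y-\E^*Y)^2\le C\delta^{2k-2}.
\]
\end{lemma}

\begin{proof}
Let $\tau_i^2=\E^*|\eta_i|^2=|a_i|^2+\sum_jv_j|b_{ij}|^2$. Then $\tau_i^2\le2\delta^2$, $\sum_iv_i\tau_i^2\le4$ and $\tr M^2\le4$. For $2\le s\le12$, Rosenthal's inequality gives
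\begin{equation}\label{eq:ros}
\E^*|\eta_i|^s\le C\Big(\tau_i^s+\sum_jv_j|b_{ij}|^s\Big)\le C\delta^{s-2}\tau_i^2.
\end{equation}
This proves the first claim. By Lemma \ref{le:transfer}, it remains to bound $\Var^*Y$. The Efron--Stein inequality gives $\Var^*Y\le\sum_jv_j\E^*(\partial_jY)^2$, where $\partial_jY=Y|_{x_j=1}-Y|_{x_j=0}$. Moreover,
\[
|\partial_jY|\le C\Big(|\eta_j|^k+\sum_i|\xi_i||b_{ij}|^k+\sum_i|\xi_i||b_{ij}||\eta_i|^{k-1}\Big).
\]
The first term has second moment at most $C\delta^{2k-2}\tau_j^2$ by \eqref{eq:ros}. So does the second, since its second moment is at most $(2\sum_iv_i|b_{ij}|^k)^2+\sum_iv_i|b_{ij}|^{2k}$. Together they contribute at most $C\delta^{2k-2}$.

For the third term, let $\rho_i^2=\E^*|\eta_i|^{2k-2}$. Then $\rho_i\le C\delta^{k-1}$ and $\sum_iv_i\rho_i^2\le C\delta^{2k-4}$. For $i\ne l$, remove the summand $b_{il}\xi_l$ from $g_i$ and the summand $b_{il}\xi_i$ from $g_l$. The resulting vectors are independent of $(x_i,x_l)$, and their moments do not increase, by Jensen's inequality. Hence
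\begin{align*}
\E^*|\xi_i||\xi_l||\eta_i|^{k-1}|\eta_l|^{k-1}
&\le Cv_iv_l(\rho_i+|b_{il}|^{k-1})(\rho_l+|b_{il}|^{k-1})\\
&\le Cv_iv_l(\rho_i\rho_l+\delta^{2k-3}|b_{il}|).
\end{align*}
For $i=l$, the expectation is $v_i\rho_i^2$. The third term therefore contributes at most a constant times
\[
\sum_{i,j}v_iv_j|b_{ij}|^2\rho_i^2+\sum_jv_j\Big(\sum_i|b_{ij}|v_i\rho_i\Big)^2+\delta^{2k-3}\tr M^3
\le2\delta^2\sum_iv_i\rho_i^2+\delta^{2k-2}\tr M^2,
\]
which is at most $C\delta^{2k-2}$.
\end{proof}

\subsection{Exchanging two labels}

Assume that $B>0$. On $\Omega$, the sums $\sum_i\xi_i^+$ and $\sum_j\xi_j^-$ are equal, and we call their common value $U$. It is the factor that relates Sampford's design \cite{Sa} to the rejective design. If $x_i=1$ and $x_j=0$, let $x^{ij}$ be obtained by exchanging these two labels. For a function $\psi$ of $x$ and the exchanged pair, define
\[
\langle\psi\rangle=\frac1B\sum_{i,j}\xi_i^+\xi_j^-\,\psi(x,x^{ij}).
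\]
The product $\PP_\pi(x)\xi_i^+\xi_j^-$ is a constant times $v_iv_j\prod_{l\ne i,j}\pi_l^{x_l}(1-\pi_l)^{1-x_l}$. Consequently, $\E\langle\psi\rangle$ is unchanged when the two arguments of $\psi$ are interchanged.

Put $y_i=a_i+g_i$ and $z_i=a_i+g_i/2$. The increments of $F$ and of $\sum_ia_i\xi_i+\frac12\sum_{i<j}b_{ij}\xi_i\xi_j$ from $x$ to $x^{ij}$ are, respectively,
\[
\Delta=y_j-y_i-b_{ij},\qquad \Delta_*=z_j-z_i-b_{ij}/2.
\]
Since $\sum_i\xi_iz_i=F$, we have
\[
\langle\Delta_*\rangle=-F+r,\qquad r=(1-U/B)F-\tfrac12\langle b_{ij}\rangle.
\]
Let $\Gamma=\frac12\langle\Delta_*\Delta^T\rangle$ and $J=|\Delta|+|\Delta_*|$.

For smooth $f$, let $\varphi(t)=\Delta_*\cdot\nabla f(F+t\Delta)$. Interchanging $x$ and $x^{ij}$ turns $\varphi(t)$ into $-\varphi(1-t)$. Thus $\E\langle\varphi(1)\rangle=-\E\langle\varphi(0)\rangle$ and $\E\langle\varphi'(1)\rangle=\E\langle\varphi'(0)\rangle$. The trapezoidal rule
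\[
\varphi(1)-\varphi(0)=\tfrac12\{\varphi'(0)+\varphi'(1)\}-\tfrac12\int_0^1t(1-t)\varphi'''(t)\,dt
\]
now yields
\begin{equation}\label{eq:stein}
\begin{split}
\E\big[\tr\{\Sigma\nabla^2f(F)\}-F\cdot\nabla f(F)\big]
={}&\E\tr\{(\Sigma-\Gamma)\nabla^2f(F)\}-\E[r\cdot\nabla f(F)]\\
&+\tfrac14\E\Big\langle\int_0^1t(1-t)\nabla^4f(F+t\Delta)[\Delta_*,\Delta,\Delta,\Delta]\,dt\Big\rangle.
\end{split}
\end{equation}

\begin{lemma}\label{le:theta}
Suppose that $1\le\tr\Sigma\le2$ and $\delta\le1$. Then $\E|r|\le C\delta$. Moreover, there is a random variable $\Theta\ge0$ with $\E\Theta^2\le C\delta^2$ such that
\[
|\Gamma-\Sigma|\le C(\Theta+\Theta^2),\qquad\langle J^k\rangle\le C\delta^{k-2}(1+\Theta^2)\quad(k=4,6).
\]
\end{lemma}

\begin{proof}
Since $\tr\Sigma\le\frac32B\delta^2$, we have $B^{-1}\le\frac32\delta^2$. Put $\Gamma_0=\frac12\sum_i|\xi_i|z_iy_i^T$ and $Y_k=\sum_i|\xi_i||\eta_i|^k$. Independence gives $\E^*\Gamma_0=\Sigma$. Let $\Theta$ be the sum of the norms of
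\begin{gather*}
U/B-1,\qquad\Gamma_0-\Sigma,\qquad\delta^{2-k}(Y_k-\E^*Y_k)\quad(k=2,4,6),\\
\langle|b_{ij}|^2\rangle^{1/2},\qquad B^{-1/2}\sum_i\xi_i^\pm y_i,\qquad B^{-1/2}\sum_i\xi_i^\pm z_i.
\end{gather*}
We check that each has second moment at most $C\delta^2$. For the first, $\sum_i\xi_i^+$ has mean $B$ and variance at most $B$ under $\PP^*$, and Lemma \ref{le:transfer} applies. The next two are covered by Lemma \ref{le:var}. By \eqref{eq:pair}, $\E\langle|b_{ij}|^2\rangle\le C\tr M^2/B\le C\delta^2$. Next, $\xi_i^+=v_i+(1-\pi_i)\xi_i$ and $\sum_iv_ia_i=0$ give
\[
\sum_i\xi_i^+y_i=\sum_j\Big(\sum_iv_ib_{ij}\Big)\xi_j+\sum_i(1-\pi_i)\xi_iy_i.
\]
Under $\PP^*$, the two terms have second moments at most $\|M\|^2B$ and $4\tr\Sigma$. Lemma \ref{le:transfer} gives the required bound. The sums with $z_i$, or with $\xi_i^-=v_i-\pi_i\xi_i$, are treated in the same way.

We have $\langle|\eta_i|^k+|\eta_j|^k\rangle=(U/B)Y_k\le C\delta^{k-2}(1+\Theta)^2$ and $\langle|b_{ij}|^k\rangle\le\delta^{k-2}\Theta^2$. As $J\le C(|\eta_i|+|\eta_j|+|b_{ij}|)$, this proves the bound on $\langle J^k\rangle$.

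Now expand $\Gamma$. The terms $z_iy_i^T$ and $z_jy_j^T$ contribute $(U/B)\Gamma_0$, which is within $C(\Theta+\Theta^2)$ of $\Sigma$. The terms $z_iy_j^T$ and $z_jy_i^T$ factor into products of the last sums in the definition of $\Theta$, and contribute at most $\Theta^2$. By the Cauchy--Schwarz inequality, the terms containing $b_{ij}$ contribute at most $C\Theta(1+\Theta)$.

Finally, Lemma \ref{le:transfer} and \eqref{eq:pair} give
\[
\E|r|\le(\E\Theta^2\,\E|F|^2)^{1/2}+\frac CB\sum_{i,j}v_iv_j|b_{ij}|\le C\delta+C\|M\|\le C\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pr:gen}(i)}

We may take $\nu=2$, adding a zero coordinate if necessary. After a rotation, $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ with $\sigma_1\ge\sigma_2\ge0$. The quantities in \eqref{eq:delta} are invariant under rotations and do not increase on passing to one coordinate. If $\sigma_\alpha<\delta$, we replace coordinate $\alpha$ of both $F$ and the normal vector by zero. By Lemma \ref{le:transfer}, this costs at most $C\delta$. So we may assume that $\sigma_1\ge\delta$, and that either $\sigma_2\ge\delta$ or the second coordinate vanishes. In the latter case, all terms below that involve the index $2$ are absent.

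Apply Lemma \ref{le:theta} to $F/\sigma_1$ and to $F_2/\sigma_2$. With $J_\alpha=|\Delta_\alpha|+|\Delta_{*\alpha}|$, we obtain
\begin{equation}\label{eq:aniso}
\E|r|\le C\delta,\qquad\E|\Gamma_{\alpha\alpha'}-\Sigma_{\alpha\alpha'}|\le C\delta\max(\sigma_\alpha,\sigma_{\alpha'}),\qquad\E\langle J_\alpha^4\rangle\le C\delta^2\sigma_\alpha^2.
\end{equation}

Let $h$ be $1$-Lipschitz, let $\zeta$ be standard normal, and put $\tilde h(y)=\E h(y+\delta\zeta)$. Then $|\tilde h-h|\le2\delta$. The Ornstein--Uhlenbeck solution of $\tr(\Sigma\nabla^2f)-y\cdot\nabla f=\tilde h-\E\tilde h(\Sigma^{1/2}\zeta)$ is
\[
f(y)=-\int_0^1\Big\{\E\tilde h\big(\sqrt{1-s^2}\,y+s\Sigma^{1/2}\zeta\big)-\E\tilde h(\Sigma^{1/2}\zeta)\Big\}\frac{s\,ds}{1-s^2}.
\]
The first expectation is the convolution of $h$ with a normal density whose independent coordinates have standard deviations $\varsigma_\alpha(s)=(\delta^2+s^2\sigma_\alpha^2)^{1/2}$. For indices $\alpha_1\le\dots\le\alpha_k$, put the last derivative on $h$ and the others on this density. For $k\le4$, this gives
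\[
|\partial_{\alpha_1}\cdots\partial_{\alpha_k}f|\le C\int_0^1s(1-s^2)^{k/2-1}\prod_{l<k}\varsigma_{\alpha_l}(s)^{-1}\,ds.
\]
Hence $|\nabla f|\le C$ and $|\partial_{\alpha_1}\partial_{\alpha_2}f|\le C/\sigma_{\alpha_1}$. Since $\varsigma_{\alpha_2}\ge\varsigma_{\alpha_3}$, we also have
\[
|\partial_{\alpha_1}\cdots\partial_{\alpha_4}f|\le\frac C{\sigma_{\alpha_1}}\int_0^\infty\frac{ds}{\delta^2+s^2\sigma_{\alpha_3}^2}\le\frac C{\delta\sigma_{\alpha_1}\sigma_{\alpha_3}}.
\]
H\"older's inequality and \eqref{eq:aniso} give
\[
\E\langle J_{\alpha_1}\cdots J_{\alpha_4}\rangle\le C\delta^2(\sigma_{\alpha_1}\cdots\sigma_{\alpha_4})^{1/2}\le C\delta^2\sigma_{\alpha_1}\sigma_{\alpha_3}.
\]
Each of the three terms on the right of \eqref{eq:stein} is therefore at most $C\delta$ in absolute value. \qed

\subsection{Proof of Proposition \ref{pr:gen}(ii)}

Let $\zeta\sim\cN_\nu(0,I_\nu)$ and $\omega=\dC(F,\cN_\nu(0,I_\nu))$. For a convex set $A$ other than $\emptyset$ and $\mathbb R^\nu$, put $h_s(y)=\PP(\sqrt{1-s^2}\,y+s\zeta\in A)$. We use two facts from \cite{Go}, in the form given in \cite[Lemmas 2.1 and 2.2]{SY}: for $t>0$ and $0<\epsilon\le1/2$,
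\begin{equation}\label{eq:smooth}
\PP\{\dist(\zeta,\partial A)\le t\}\le Ct,\qquad\omega\le\tfrac43\sup_A|\E h_\epsilon(F)-\PP(\zeta\in A)|+C\epsilon.
\end{equation}
Take $\epsilon=L\delta$, where the constant $L\ge1$ is chosen below. We may assume that $\epsilon\le1/2$, since $\omega\le1$. The function
\[
f(y)=-\int_\epsilon^1\{h_s(y)-\PP(\zeta\in A)\}\frac{s\,ds}{1-s^2}
\]
solves $\tr\nabla^2f-y\cdot\nabla f=h_\epsilon-\PP(\zeta\in A)$.

Define $\psi_s(y)=\{1+\dist(\sqrt{1-s^2}\,y,\partial A)/s\}^{-2}$. Each derivative of $h_s$ of order $k\ge1$ is $(1-s^2)^{k/2}s^{-k}$ times the expectation of $1_A(\sqrt{1-s^2}\,y+s\zeta)$ multiplied by a Hermite polynomial in $\zeta$. That polynomial has mean zero, and the indicator is constant on $\{|\zeta|<\dist(\sqrt{1-s^2}\,y,\partial A)/s\}$. For $k\le4$, the expectation is thus at most $C\psi_s(y)$ in absolute value. It follows that
\[
|\nabla f|\le C,\qquad|\nabla^kf(y)|\le C\int_\epsilon^1s^{1-k}\psi_s(y)\,ds\quad(k=2,4).
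\]

A neighborhood of $\partial A$ is a difference of two convex sets. So for $s\le1/2$, \eqref{eq:smooth} gives $\PP_\pi\{\dist(\sqrt{1-s^2}\,F,\partial A)\le st\}\le Cst+2\omega$. Integrating against $2(1+t)^{-3}dt$ yields
\[
\E\psi_s(F)\le C(s+\omega).
\]
This bound is trivial for $s>1/2$, because $\psi_s\le1$.

We now estimate the terms on the right of \eqref{eq:stein} with Lemma \ref{le:theta}. The first is at most
\[
C\int_\epsilon^1s^{-1}\big(\delta\sqrt{s+\omega}+\delta^2\big)\,ds\le C\delta+C\delta\sqrt\omega\log(1/\delta),
\]
and the second is at most $C\delta$. For the third, $\psi_s(F+t\Delta)\le(1+J/\epsilon)^2\psi_s(F)$ when $s\ge\epsilon$ and $0\le t\le1$. Also $\langle J^4(1+J/\epsilon)^2\rangle\le C\delta^2(1+\Theta^2)$. The third term is therefore at most
\[
C\delta^2\int_\epsilon^1s^{-3}(s+\omega+\delta^2)\,ds\le C\delta+C\omega/L^2.
\]
By \eqref{eq:smooth}, there is an absolute constant $C_1\ge1$, not depending on $L$, such that
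\[
\omega\le C_1\{L\delta+\delta\sqrt\omega\log(1/\delta)+\omega/L^2\}.
\]
Choose $L^2=4C_1$ and use $C_1\delta\sqrt\omega\log(1/\delta)\le\omega/4+C_1^2\delta^2\log^2(1/\delta)$. This gives $\omega\le C\delta$. \qed

\section{Proofs of the results in Section \ref{sec:asym}}\label{app:B}

\subsection{The effect of one exchange}

\begin{lemma}\label{le:swap}
Let $n=\min(n_1,n_2)$. For every $i$ and every index set $A$ with $|A|\le n-1$,
\[
\sum_{j\in A}|\tw_{ij}|\le4\sigma_w\ell_w.
\]
\end{lemma}

\begin{proof}
The zero row sums give $\sum_{i<j}\tw_{ij}x_ix_j=\sum_{i<j}\tw_{ij}(1-x_i)(1-x_j)$, so we may assume that $n=n_1$. Fix $k\ne i$, and put $c_j=\tw_{ij}-\tw_{kj}$ for $j\ne i,k$. These $N-2$ numbers sum to zero. Moving the label $1$ from $k$ to $i$ changes $\sigma_wZ_w$ by the sum of $c_j$ over the other members of sample 1. Hence any $n-1$ of the $c_j$ have a sum of absolute value at most $\sigma_w\ell_w$.

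Let $A'$ be a set of $s\le n-1$ indices other than $i,k$, and complete it uniformly at random to a set of size $n-1$. The expected sum over the completed set is
\[
\Big(1-\frac{n-1-s}{N-2-s}\Big)\sum_{j\in A'}c_j.
\]
The factor in parentheses is at least $1/2$, so $|\sum_{j\in A'}c_j|\le2\sigma_w\ell_w$. Treating the positive and negative terms separately gives $\sum_{j\in A'}|c_j|\le4\sigma_w\ell_w$.

Finally, $(N-1)\tw_{ij}=\sum_{k\ne i,j}(\tw_{ij}-\tw_{kj})$ for $j\ne i$. Take absolute values, sum over $j\in A\setminus\{i\}$, and apply the last bound for each of the $N-1$ choices of $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ell}]
Apply Lemma \ref{le:swap} to the $n-1$ entries of row $i$ that are largest in absolute value. Since $(n-1)/(N-1)\ge pq/2$, \eqref{eq:basic} gives
\[
\sum_j|\tw_{ij}|\le8\sigma_w\ell_w/(pq)\le27\sqrt H\,\ell_w.
\]
On the other hand, summing $\tw_{ij}\ge w_{ij}-2D_{\max}/(N-2)$ over the $j$ with $w_{ij}>0$ gives $\sum_j|\tw_{ij}|\ge D_i-2k_iD_{\max}/(N-2)$. This proves the lower bound.

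Up to a constant, $R_w=\sum_{i<j}w_{ij}(x_i-\hat p)(x_j-\hat p)$. An exchange between $i$ and $k$ therefore changes $R_w$ by $\pm\sum_{j\ne i,k}(w_{ij}-w_{kj})(x_j-\hat p)$. This is a difference of two numbers in $[-\hat pD_{\max},(1-\hat p)D_{\max}]$, so $\sigma_w\ell_w\le D_{\max}$. If $H\ge4D_{\max}^2$, then $\sigma_w^2\ge p^2q^2H/8$ by \eqref{eq:basic}.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{th:main} and \ref{th:convex}}

Let $t\in[0,1]^N$ satisfy $\sum_jt_j\le n$. Then $\sum_jt_j|\tw_{ij}|$ is at most the sum of the $n$ largest $|\tw_{ij}|$. Since $n\le2(n-1)$, Lemma \ref{le:swap} bounds it by $8\sigma_w\ell_w$. One of the vectors $\pi$ and $1-\pi$ has sum $n$, both dominate $v$, and $\widetilde W\pi=-\widetilde W(1-\pi)$. The coefficients in \eqref{eq:exp} therefore satisfy
\[
|a_{i1}|\le16\ell_w,\qquad|a_{i2}|\le\ell_d,\qquad|b_{ij}|\le4\ell_w,\qquad\sum_jv_j|b_{ij}|\le8\ell_w.
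\]
The matrix $M$ has the same nonzero eigenvalues as $(|b_{ij}|v_j)$, so $\|M\|\le8\ell_w$. Thus the last three quantities in \eqref{eq:delta} are at most $8\ell_w$. Each of them is also at most $\|(|b_{ij}|)\|\le8\lambda/\sigma_w$, by Lemma \ref{le:rep}.

Proposition \ref{pr:gen}(i), applied to $Z-\mu$ and to its coordinates, gives the upper bounds in Theorem \ref{th:main}. Proposition \ref{pr:gen}(ii), applied to $\Sigma^{-1/2}(Z-\mu)$ and to $(Z_w-\mu_1)/\sqrt{\Sigma_{11}}$, gives Theorem \ref{th:convex}. \qed

\subsection{Proof of the lower bound in Theorem \ref{th:main}}

Projection onto a coordinate does not increase $\dW$, so it suffices to treat $Y=Z_w$ and $Y=Z_d$ separately. Let $\ell_Y>0$ be the corresponding maximal change. We construct an alternative under which $Y$ has two large atoms at distance $\ell_Y$.

\emph{Step 1: an extremal exchange.} Choose $i,k$ such that moving the label $1$ from $k$ to $i$ increases $Y$ by $\ell_Y$ for some choice of the other labels. Since $Y$ depends only on the sample 1 counts at the distinct values, $i$ and $k$ have different values. The increase is an affine function of $(x_j)_{j\ne i,k}$, and the coefficient of $x_j$ depends only on the value of observation $j$. Sort these observations by decreasing coefficient, keeping equal values together, and give the label $1$ to the first $n_1-1$. This choice maximizes the increase. At every value, except possibly one value $u_0$, it gives the same label to all observations other than $i$ and $k$. If there is no exception, let $u_0$ be any value.

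Let $(t_u)$ and $(t_u')$ be the sample 1 counts before and after the exchange. For $u\ne u_0$, there are two cases. If $u$ is the value of $i$ or $k$, then $\{t_u,t_u'\}$ is $\{0,1\}$ or $\{m_u-1,m_u\}$. Otherwise, $t_u=t_u'\in\{0,m_u\}$.

\emph{Step 2: the alternative.} For every $u$, including $u_0$, put
\[
\varpi_u=\begin{cases}t_u/m_u,&t_u=t_u',\\ \max(t_u,t_u')/(m_u+1),&t_u\ne t_u'.\end{cases}
\]
Both $t_u$ and $t_u'$ are modes of the binomial law with parameters $m_u$ and $\varpi_u$. Let $q_u$ be the probability of a mode. Among the values $u\ne u_0$, all but at most two have $q_u=1$. The others have $q_u=\{m_u/(m_u+1)\}^{m_u}\ge e^{-1}$.

Label the observations independently, with success probability $\varpi_u$ at value $u$, and condition on $\Omega$. Rescaling the odds as in the proof of Lemma \ref{le:law} shows that the resulting law is $\PP_\pi$ for some $\pi\in\Pi$. Before conditioning, $\Omega$ has probability at most $q_{u_0}$, as we see by fixing the counts at all other values. Under $\PP_\pi$, each of the two count vectors therefore has probability at least $\prod_{u\ne u_0}q_u\ge e^{-2}$.

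\emph{Step 3: comparison with a normal law.} Rescale so that $\ell_Y=1$, and let $\gamma$ be any normal law. One of the two atoms, say $y_0$, is at distance at least $1/2$ from the mean of $\gamma$. The standard normal density $\phi$ satisfies $t\phi(t)<1/4$. Hence, whatever its variance, $\gamma$ has density at most $1$ on $[y_0-1/4,y_0+1/4]$. Take $\epsilon=e^{-2}/2$ and $h(y)=(\epsilon-|y-y_0|)_+$. Then
\[
\dW(Y,\gamma)\ge\E h(Y)-\int h\,d\gamma\ge\epsilon e^{-2}-\epsilon^2=\frac{e^{-4}}4>\frac1{220}.
\]
Undoing the scaling completes the proof. \qed

\end{document}
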